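# An Elementary Proof of the Log-Euclidean Bound for Quantum State Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum state exclusion, one measures copies of an unknown state from a known finite list and tries to name a member of the list that was not prepared. Ji, Mishra, Mosonyi, and Wilde proved that, in finite dimensions and for positive priors, the error exponent of this task is at most the multivariate log-Euclidean Chernoff divergence. We give a short, self-contained proof of this bound, in the same generality, from the Cauchy–Schwarz inequality, the scalar Jensen inequality, and one-variable calculus. The proof estimates the error one basis vector at a time, which reduces the problem to a sum of products of numbers. It invokes no data-processing inequality, strong converse theorem, or minimax theorem. A separate argument with standard tools identifies the other expressions for the bound in the original theorem, so that every assertion of that theorem is recovered.

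## I. Introduction

Suppose that a system is prepared in one of the states $\rho_1,\dots,\rho_r$. An exclusion measurement outputs a label $x$, read as the claim that the state is not $\rho_x$, and it errs when this claim is false. A basic question is how fast the error probability can decay with the number of copies.

For classical states the analysis has an easy starting point. On seeing a symbol $y$, one excludes the hypothesis of least posterior weight, so the error probability is a sum over $y$ of minima. We show that a softened form of this formula is a lower bound for quantum states, in every orthonormal basis of their common support. A good choice of basis then gives the log-Euclidean bound.

### A. Literature review

State exclusion arose in quantum foundations [4], [5] and was formulated as a semidefinite program in Ref. [6]. Mishra, Nussbaum, and Wilde [3] determined its error exponent for classical states. For finite-dimensional quantum states with positive priors, Ji, Mishra, Mosonyi, and Wilde [1, Theorem 15] proved that

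$$
\limsup_{n\to\infty}-\frac1n\ln P_{\rm err}(\mathscr E^n)\le C^\flat(\rho_{[r]}). \tag{1}
$$

Here $P_{\rm err}(\mathscr E^n)$ is the optimal error probability with $n$ copies. For invertible states, $C^\flat$ is the maximum of $-\ln\operatorname{Tr}\exp(\sum_x s_x\ln\rho_x)$ over probability vectors $s$.

We know of two earlier routes to (1). The original one [1] uses semidefinite duality to express the error through a hypothesis-testing divergence. It bounds that divergence by data processing for an extended sandwiched Rényi divergence [7], and reaches $C^\flat$ through minimax theorems and a variational formula [8].

The second route, due to the same authors [2], is the simplest we know and the closest to this paper. It tests a dummy state against each hypothesis. The strong converse of the quantum Stein's lemma [9], a minimax theorem, and the variational formula then give (1) with a limit inferior. For the limit superior, Ref. [2] again uses Rényi data processing and the limiting argument of Ref. [1]. Short proofs of binary strong converse bounds are known [10], [11], but inserting them leaves the minimax step and the variational formula in place.

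The devices used below also have precedents. Combining the completeness of a measurement with a quadratic inequality is the idea behind the Nussbaum–Szkoła bound [12]; see also the binary harmonic-mean bounds of Cheng and Liu [13]. Our Cauchy–Schwarz step is the extremal inequality for parallel sums of Anderson and Duffin [14]. Our choice of weights is the usual exponential tilting from the classical theory of the Chernoff bound [15, Section 11.9].

### B. Main results

All results concern finitely many states of a finite-dimensional system, with positive priors. The states need not be invertible.

- For every orthonormal family $(e_y)_y$ in the common support of the states and every $\theta\in(0,1]$, we give a direct proof (Proposition 1) that
$$
P_{\rm err}(\mathscr E)\ge\sum_y\Big(\sum_x\langle e_y|(p_x\rho_x)^{-\theta}|e_y\rangle\Big)^{-1/\theta}.
$$
- Evaluating this inequality in a product basis gives (1), with a correction of order $n^{-1/2}$ at finite $n$ (Theorem 3).
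- The original theorem also involves a barycentric formula for $C^\flat$ and a regularized Rényi quantity. We prove that both equal $C^\flat$ (Proposition 5), which recovers its full statement (Corollary 6).

These statements are, in substance, already in Ref. [1]. The contribution is the proof. The whole argument for (1) is in Sections III-B and III-C and does not depend on the appendices.

### C. Outline of the paper

Section II fixes notation and definitions. Section III describes the task, proves the one-shot and asymptotic bounds, and states the full theorem. Section IV concludes. Appendices A and B prove the equivalence of the expressions for $C^\flat$.

## II. Preliminaries

### A. Notation

We keep close to the notation of Ref. [1]. We write $[r]=\{1,\dots,r\}$ and $\rho_{[r]}=(\rho_1,\dots,\rho_r)$, and $\mathsf P_r$ is the set of probability vectors on $[r]$. The system $A$ is finite-dimensional. Its states form the set $\mathsf D_A$, and its Hermitian operators of unit trace form the set $\operatorname{aff}(\mathsf D_A)$.

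Powers and logarithms of positive semidefinite operators are taken on the support. The Schatten $\alpha$-norm is $\|\cdot\|_\alpha$. We use the conventions $0\cdot\infty=0$ and $-\ln0=\infty$.

### B. Divergence measures

Let $\rho_{[r]}$ be a tuple of states with common support $K=\bigcap_x\operatorname{supp}\rho_x$, and let $\Pi$ be the projector onto $K$. Regard $H_x=\Pi(\ln\rho_x)\Pi$ as an operator on $K$, and put

$$
Z(s)=\operatorname{Tr}_K\exp\Big(\sum_x s_xH_x\Big),\qquad s\in\mathsf P_r. \tag{2}
$$

The *multivariate log-Euclidean Chernoff divergence* [1], [3] is

$$
C^\flat(\rho_{[r]})=-\ln\min_{s\in\mathsf P_r}Z(s). \tag{3}
$$

It is infinite exactly when $K=\{0\}$. Ref. [1] gives both this formula and an equivalent one that perturbs the states to make them invertible. Proposition 5 includes a proof of their equivalence.

The next two quantities are needed only for Section III-D and the appendices. For a state $\omega$, a nonzero Hermitian operator $\gamma$, an operator $\sigma\ge0$, and $\alpha>1$, the Umegaki divergence and the extended sandwiched Rényi divergence [7] are

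$$
D(\omega\|\sigma)=\operatorname{Tr}[\omega(\ln\omega-\ln\sigma)],\qquad
\widetilde D_\alpha(\gamma\|\sigma)=\frac{\alpha}{\alpha-1}\ln\Big\|\sigma^{\frac{1-\alpha}{2\alpha}}\gamma\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big\|_\alpha. \tag{4}
$$

Each is set to $\infty$ unless its first argument is supported in $\operatorname{supp}\sigma$.

## III. Quantum state exclusion

### A. Setting

An ensemble $\mathscr E=(p_{[r]},\rho_{[r]})$ consists of $r\ge2$ states $\rho_x\in\mathsf D_A$ and a prior $p_{[r]}\in\mathsf P_r$ with $p_{\min}=\min_xp_x>0$. A strategy is a positive operator-valued measure (POVM), that is, a tuple of operators $\Lambda_x\ge0$ with $\sum_x\Lambda_x=I$. The optimal error probability is

$$
P_{\rm err}(\mathscr E)=\inf_{\Lambda_{[r]}}\sum_xp_x\operatorname{Tr}[\Lambda_x\rho_x]. \tag{5}
$$

The ensemble $\mathscr E^n$ has the same prior and the states $\rho_x^{\otimes n}$. All collective measurements are allowed.

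### B. Converse bound on the one-shot error probability

**Proposition 1** (Converse bound in an arbitrary basis). *Let $\mathscr E$ be an ensemble, and let $(e_y)_y$ be an orthonormal family in the common support of its states. Then for all $\theta\in(0,1]$,*

$$
P_{\rm err}(\mathscr E)\ge\sum_y\Big(\sum_x\langle e_y|(p_x\rho_x)^{-\theta}|e_y\rangle\Big)^{-1/\theta}. \tag{6}
$$

*Proof.* Fix a POVM $\Lambda_{[r]}$ and write $\sigma_x=p_x\rho_x$. Take a unit vector $v$ in the common support and set $u_x=\Lambda_xv$. Then $\sum_xu_x=v$, and $\sum_x\|u_x\|^2\le1$ because $\Lambda_x^2\le\Lambda_x$. Hence

$$
1=\Big|\sum_x\langle u_x|v\rangle\Big|^2\le\Big(\sum_x\langle u_x|\sigma_x^{\theta}|u_x\rangle\Big)\Big(\sum_x\langle v|\sigma_x^{-\theta}|v\rangle\Big) \tag{7}
$$

$$
\le\Big(\sum_x\langle u_x|\sigma_x|u_x\rangle\Big)^{\theta}\Big(\sum_x\langle v|\sigma_x^{-\theta}|v\rangle\Big). \tag{8}
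$$

Here (7) is the Cauchy–Schwarz inequality for the tuples $(\sigma_x^{\theta/2}u_x)_x$ and $(\sigma_x^{-\theta/2}v)_x$. Eq. (8) is Jensen's inequality for the concave function $\lambda\mapsto\lambda^\theta$. Indeed, expanding each $u_x$ in an eigenbasis of $\sigma_x$ puts weights of total mass at most one on the eigenvalues, and any missing mass can be placed at $\lambda=0$.

Rearranging (8) gives

$$
\sum_x\langle v|\Lambda_x\sigma_x\Lambda_x|v\rangle\ge\Big(\sum_x\langle v|\sigma_x^{-\theta}|v\rangle\Big)^{-1/\theta}. \tag{9}
$$

Now sum over $v=e_y$. The left-hand sides add up to at most $\sum_x\operatorname{Tr}[\Lambda_x^2\sigma_x]\le\sum_x\operatorname{Tr}[\Lambda_x\sigma_x]$, which proves (6). ∎

**Remark 2** (Two choices of basis). For commuting states and a joint eigenbasis of $K$, the error probability equals $\sum_y\min_xp_x\langle e_y|\rho_x|e_y\rangle$. Each summand of (6) is then the corresponding minimum, up to a factor between $r^{-1/\theta}$ and $1$.

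For general states, an eigenbasis of $W=\sum_x\Pi(p_x\rho_x)^{-\theta}\Pi$ on $K$ turns (6) into $P_{\rm err}(\mathscr E)\ge\operatorname{Tr}_K[W^{-1/\theta}]$. This is the closed-form bound of Ref. [1, Appendix E] at order $\alpha=1+\theta$, and it implies (6) in turn by convexity. There it is derived from data processing and a Sibson identity, and it is set aside for asymptotic purposes because of an exchange of limits [1, Remark 14]. The product basis used next needs no such exchange.

### C. Upper bound on the asymptotic error exponent

**Theorem 3** (Log-Euclidean bound). *Let $\mathscr E=(p_{[r]},\rho_{[r]})$ be an ensemble of finite-dimensional states with positive priors. There is a finite constant $b$, depending only on $\rho_{[r]}$, such that for all $n\ge1$,*

$$
-\ln P_{\rm err}(\mathscr E^n)\le nC^\flat(\rho_{[r]})+b\sqrt n+\ln\frac1{p_{\min}}. \tag{10}
$$

*In particular, (1) holds.*

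*Proof.* Write $C=C^\flat(\rho_{[r]})$. We may assume $K\ne\{0\}$, since otherwise $C=\infty$.

*Choice of basis.* Let $s$ minimize $Z$, and put $H=\sum_xs_xH_x$. Then $\tau=e^{C}e^{H}$ is an invertible state on $K$. Moving $s$ toward the $x$th vertex of $\mathsf P_r$ cannot decrease $Z$, so

$$
0\le\frac{d}{du}\operatorname{Tr}_K\big[e^{H+u(H_x-H)}\big]\Big|_{u=0}=\operatorname{Tr}_K\big[e^H(H_x-H)\big]. \tag{11}
$$

The derivative is computed from the exponential series and the cyclicity of the trace. Since $\ln\tau=H+CI$ on $K$, Eq. (11) says that

$$
\operatorname{Tr}[\tau(\ln\tau-\ln\rho_x)]\le C\qquad\forall x\in[r]. \tag{12}
$$

Diagonalize $\tau=\sum_yt_y|e_y\rangle\langle e_y|$ on $K$, and define

$$
\varphi_x(\theta)=\sum_yt_y^{1+\theta}\langle e_y|\rho_x^{-\theta}|e_y\rangle. \tag{13}
$$

This function is smooth and positive, $\varphi_x(0)=1$, and $\varphi_x'(0)$ is the left-hand side of (12). By Taylor's theorem, there is a finite $c\ge0$ such that

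$$
\ln\varphi_x(\theta)\le\theta C+c\theta^2\qquad\forall x\in[r],\ \theta\in[0,1]. \tag{14}
$$

*Evaluation on $n$ copies.* For $\mathbf y=(y_1,\dots,y_n)$, let $e_{\mathbf y}=e_{y_1}\otimes\dots\otimes e_{y_n}$ and $t_{\mathbf y}=t_{y_1}\cdots t_{y_n}$. The vectors $e_{\mathbf y}$ are orthonormal and lie in the support of every $\rho_x^{\otimes n}$. The weights $t_{\mathbf y}$ sum to one. For $\theta\in(0,1]$,

$$
\frac{P_{\rm err}(\mathscr E^n)}{p_{\min}}\ge\sum_{\mathbf y}t_{\mathbf y}\Big(\sum_x\prod_{k=1}^nt_{y_k}^{\theta}\langle e_{y_k}|\rho_x^{-\theta}|e_{y_k}\rangle\Big)^{-1/\theta} \tag{15}
$$

$$
\ge\Big(\sum_x\varphi_x(\theta)^n\Big)^{-1/\theta} \tag{16}
$$

$$
\ge r^{-1/\theta}e^{-nC-cn\theta}. \tag{17}
$$

Here (15) is Proposition 1 for the family $(e_{\mathbf y})_{\mathbf y}$, with $p_x\ge p_{\min}$ and with each summand multiplied and divided by $t_{\mathbf y}$. Eq. (16) is Jensen's inequality for the convex function $\lambda\mapsto\lambda^{-1/\theta}$, after which the sum over $\mathbf y$ factorizes. Eq. (17) follows from (14).

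Taking $\theta=n^{-1/2}$ gives (10) with $b=c+\ln r$. ∎

**Remark 4** (Comparison with the divergence-radius proof). The state $\tau$ is an optimal dummy state in the sense of Ref. [2], and $\varphi_x(\theta)=\operatorname{Tr}[\tau^{1+\theta}\rho_x^{-\theta}]$ is the trace function that appears in the strong converse of Ogawa and Nagaoka [9]. In the proof above, however, no binary test is analyzed. The measurement is eliminated in Proposition 1, before $\tau$ is introduced, and $\tau$ supplies only a basis and the weights for Jensen's inequality. The derivative (11) replaces both the minimax theorem and the variational formula. Since it is used only as a one-sided condition, minimizers on the boundary of $\mathsf P_r$ need no separate treatment.

### D. Equivalent forms of the upper bound

The statement of Ref. [1, Theorem 15] also contains the intermediate quantity through which its proof passes:

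$$
\widetilde R(\rho_{[r]})=\inf_{\alpha>1}\limsup_{n\to\infty}\sup_{s\in\mathsf P_r}\inf_{\gamma\in\operatorname{aff}(\mathsf D_{A^n})}\frac1n\sum_xs_x\widetilde D_\alpha(\gamma\|\rho_x^{\otimes n}). \tag{18}
$$

Our proof of (1) does not use this quantity. To recover the whole statement, we prove the following known identities [1, Section II-D and Proposition 17], [8], none of which involves the exclusion task.

**Proposition 5** (Other expressions for $C^\flat$). *For every tuple $\rho_{[r]}$ of finite-dimensional states,*

$$
C^\flat(\rho_{[r]})=\sup_{s\in\mathsf P_r}\inf_{\omega\in\mathsf D_A}\sum_xs_xD(\omega\|\rho_x) \tag{19}
$$

$$
=\sup_{s\in\mathsf P_r}\lim_{\varepsilon\searrow0}-\ln\operatorname{Tr}\exp\Big(\sum_xs_x\ln(\rho_x+\varepsilon I)\Big) \tag{20}
$$

$$
=\widetilde R(\rho_{[r]}). \tag{21}
$$

*Proof.* See Appendix B. ∎

**Corollary 6** (Full statement of Ref. [1, Theorem 15]). *For every ensemble of finite-dimensional states with positive priors,*

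$$
\limsup_{n\to\infty}-\frac1n\ln P_{\rm err}(\mathscr E^n)\le\widetilde R(\rho_{[r]})=C^\flat(\rho_{[r]})=\sup_{s\in\mathsf P_r}\inf_{\omega\in\mathsf D_A}\sum_xs_xD(\omega\|\rho_x). \tag{22}
$$

*Proof.* Combine Theorem 3 with Proposition 5. ∎

## IV. Conclusion

### A. Summary of results

We proved the log-Euclidean bound for finite-dimensional state exclusion in two steps. First, the Cauchy–Schwarz and Jensen inequalities bound the contribution of each basis vector to the error. Second, these contributions are summed in the product eigenbasis of the optimal operator $\sum_xs_xH_x$, where first-order optimality gives the rate $C^\flat$. Singular states need no approximation, and the argument gives a bound for every number of copies.

### B. Future directions

The bound is not tight in general, already for two noncommuting states [1, Remark 21]. The tight binary converse [12] works with two eigenbases, whereas Proposition 1 works with one. It would be useful to know whether a version with several bases improves on $C^\flat$ for $r\ge3$.

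We have not treated the separate bound for channel exclusion [1, Theorem 26], which Huang and Wilde [16] extended to completely positive processes without a definite causal order. One may ask whether it too can be proved one vector at a time.

## Appendix A. A lower bound on the extended sandwiched Rényi divergence

The following inequality is needed only for (21). It is known [7, Lemma 5], [1, Theorem 5], and we prove it directly by the interpolation method that Beigi [17] applied to these divergences.

We use two textbook facts. The first is Hölder's inequality, $|\operatorname{Tr}[YX]|\le\|Y\|_q\|X\|_p$ for $1/p+1/q=1$. The second is Hadamard's three-lines theorem. Suppose that an entire function $F$ is bounded on the strip $0\le\operatorname{Re}z\le\beta$, with $|F|\le M_0$ on the left edge and $|F|\le M_1$ on the right edge. Then $|F(u)|\le M_0^{1-u/\beta}M_1^{u/\beta}$ for $u\in[0,\beta]$.

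**Lemma 7** (Comparison of $\widetilde D_\alpha$ with $D$). *Let $\gamma\in\operatorname{aff}(\mathsf D_A)$, $\sigma\in\mathsf D_A$, and $\omega=|\gamma|/\|\gamma\|_1$. Then $\widetilde D_\alpha(\gamma\|\sigma)\ge D(\omega\|\sigma)$ for all $\alpha>1$.*

*Proof.* We may assume that $\gamma$ is supported in $\operatorname{supp}\sigma$ and work on that subspace, so that $\sigma$ is invertible. Put $\beta=1-1/\alpha$. Write $\gamma=\sum_kg_k|v_k\rangle\langle v_k|$ with orthonormal $v_k$ and nonzero $g_k$, and let $w_k=|g_k|/\|\gamma\|_1$. Define

$$
Y(z)=\sum_k\operatorname{sgn}(g_k)\,w_k^{z}\,|v_k\rangle\langle v_k|,\qquad F(z)=\operatorname{Tr}\big[Y(z)\,\sigma^{-z/2}\gamma\,\sigma^{-z/2}\big]. \tag{23}
$$

The function $F$ is entire, bounded on the strip, and real on the real axis. On the left edge $\|Y(z)\|_\infty=1$, and on the right edge $\|Y(z)\|_{1/\beta}=1$. Imaginary powers of $\sigma$ are unitary, so Hölder's inequality allows us to take

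$$
M_0=\|\gamma\|_1=F(0),\qquad M_1=\|\sigma^{-\beta/2}\gamma\,\sigma^{-\beta/2}\|_\alpha. \tag{24}
$$

The three-lines bound is then an equality at $u=0$. Comparing right derivatives of the logarithms there gives

$$
\frac{F'(0)}{F(0)}\le\frac{\ln M_1-\ln M_0}{\beta}\le\widetilde D_\alpha(\gamma\|\sigma), \tag{25}
$$

where the last step uses $M_0\ge\operatorname{Tr}\gamma=1$. Since $Y(0)\gamma=\gamma Y(0)=|\gamma|$, differentiating (23) gives $F'(0)=\operatorname{Tr}[|\gamma|(\ln\omega-\ln\sigma)]$. The left-hand side of (25) is therefore $D(\omega\|\sigma)$. ∎

## Appendix B. Proof of Proposition 5

We use two standard facts about states $\omega$ and $\sigma$: Klein's inequality $D(\omega\|\sigma)\ge0$, and the limit $\lim_{\alpha\searrow1}\widetilde D_\alpha(\omega\|\sigma)=D(\omega\|\sigma)$ [18], [19].

*The quantities in (19) and (21) are at least $C^\flat$.* A state on $A^n$ is supported in $S^{\otimes n}$, for a subspace $S$, exactly when all its one-system marginals are supported in $S$. Hence it is supported in every $\operatorname{supp}\rho_x^{\otimes n}$ exactly when it is supported in $K^{\otimes n}$. If $\omega$ is such a state, then $K\neq\{0\}$, and we may define the state $\tau_s=\exp(\sum_xs_xH_x)/Z(s)$ on $K$. Expanding the logarithms of the tensor powers gives

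$$
\sum_xs_xD(\omega\|\rho_x^{\otimes n})=D(\omega\|\tau_s^{\otimes n})-n\ln Z(s). \tag{26}
$$

If every $s_x$ is positive, then the left-hand side is infinite for all other states $\omega$. For such $s$, Klein's inequality therefore gives

$$
\frac1n\sum_xs_xD(\omega\|\rho_x^{\otimes n})\ge-\ln Z(s)\qquad\forall\omega\in\mathsf D_{A^n}. \tag{27}
$$

This includes the case $K=\{0\}$, in which both sides are infinite. By Lemma 7, the same lower bound holds for $\frac1n\sum_xs_x\widetilde D_\alpha(\gamma\|\rho_x^{\otimes n})$, for all $\gamma\in\operatorname{aff}(\mathsf D_{A^n})$ and $\alpha>1$. Since $Z$ is continuous, the supremum of $-\ln Z(s)$ over strictly positive $s$ is $C^\flat$. Both lower bounds follow.

*They are at most $C^\flat$.* We may assume $K\ne\{0\}$. The state $\tau$ in (12) satisfies $D(\tau\|\rho_x)\le C^\flat$ for every $x$, so choosing $\omega=\tau$ completes the proof of (19). Choosing $\gamma=\tau^{\otimes n}$ in (18) and using the multiplicativity of Schatten norms gives

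$$
\widetilde R(\rho_{[r]})\le\lim_{\alpha\searrow1}\max_x\widetilde D_\alpha(\tau\|\rho_x)=\max_xD(\tau\|\rho_x)\le C^\flat(\rho_{[r]}). \tag{28}
$$

*The quantities in (19) and (20) agree.* Fix $s\in\mathsf P_r$, and let $f_\varepsilon(\omega)=\sum_xs_xD(\omega\|\rho_x+\varepsilon I)$ for $\varepsilon\ge0$. The identity (26) does not use the normalization of the $\rho_x$. For $\varepsilon>0$, apply it with $n=1$ to the invertible operators $\rho_x+\varepsilon I$. Together with Klein's inequality, it gives

$$
\min_{\omega\in\mathsf D_A}f_\varepsilon(\omega)=-\ln\operatorname{Tr}\exp\Big(\sum_xs_x\ln(\rho_x+\varepsilon I)\Big). \tag{29}
$$

As $\varepsilon\searrow0$, the continuous functions $f_\varepsilon$ increase pointwise to $f_0$. Their minima thus increase to a limit $L\le\inf f_0$. If $L$ is finite, then the sets $\{\omega\in\mathsf D_A:f_\varepsilon(\omega)\le L\}$ are nonempty, compact, and nested, and any common point satisfies $f_0\le L$. Hence $L=\inf f_0$ in all cases. Taking the supremum over $s$ finishes the proof. ∎

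## References

[1] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde, "Barycentric bounds on the error exponents of quantum hypothesis exclusion," arXiv:2407.13728, 2024.

[2] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde, "Converse bounds for quantum hypothesis exclusion: A divergence-radius approach," arXiv:2501.09712, 2025.

[3] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, vol. 114, 76, 2024.

[4] C. M. Caves, C. A. Fuchs, and R. Schack, "Conditions for compatibility of quantum-state assignments," *Phys. Rev. A*, vol. 66, 062111, 2002.

[5] M. F. Pusey, J. Barrett, and T. Rudolph, "On the reality of the quantum state," *Nature Phys.*, vol. 8, pp. 475–478, 2012.

[6] S. Bandyopadhyay, R. Jain, J. Oppenheim, and C. Perry, "Conclusive exclusion of quantum states," *Phys. Rev. A*, vol. 89, 022336, 2014.

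[7] X. Wang and M. M. Wilde, "α-logarithmic negativity," *Phys. Rev. A*, vol. 102, 032416, 2020.

[8] M. Mosonyi, G. Bunth, and P. Vrana, "Geometric relative entropies and barycentric Rényi divergences," *Linear Algebra Appl.*, vol. 699, pp. 159–276, 2024.

[9] T. Ogawa and H. Nagaoka, "Strong converse and Stein's lemma in quantum hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 46, pp. 2428–2433, 2000.

[10] K. Li, "Second-order asymptotics for quantum hypothesis testing," *Ann. Statist.*, vol. 42, pp. 171–189, 2014.

[11] H.-C. Cheng and L. Gao, "On strong converse theorems for quantum hypothesis testing and channel coding," arXiv:2403.13584, 2024.

[12] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, pp. 1040–1057, 2009.

[13] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246, 2026.

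[14] W. N. Anderson, Jr. and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] Z. Huang and M. M. Wilde, "Geometric Rényi divergence and RLD Fisher information under quantum processes without definite causal order," arXiv:2610.39217, 2026.

[17] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.*, vol. 54, 122202, 2013.

[18] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, "On quantum Rényi entropies: A new generalization and some properties," *J. Math. Phys.*, vol. 54, 122203, 2013.

[19] M. M. Wilde, A. Winter, and D. Yang, "Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy," *Commun. Math. Phys.*, vol. 331, pp. 593–622, 2014.
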